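# Lower Bounds for Rule-Based Bayes Optimal Classification with Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes optimal classifier over decision trees can be written as a weighted vote of rules. We study how many rules are necessary in the worst case, for two classes and the priors used by Nijssen (2008). Consider $m$ binary attributes, a depth limit $\delta=o(m)$, and a tolerated excess error $\varepsilon\le 1/8$ on uniformly drawn test examples. We prove that the answer is $R^{1-o(1)}$ as $R\to\infty$, where $R=\min\{\sum_{k\le\delta}\binom mk,\ 2^\delta/\varepsilon^2\}$. Thus the better of the itemset lattice and posterior sampling is nearly optimal, even among classifiers with arbitrary rules and weights. Without a depth limit, polynomially many training examples can force an exact classifier to use $\Omega(2^m/m^2)$ rules if every rule must cover a training example, while $2^m$ such rules always suffice. No complexity assumptions are used.

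## 1. Introduction

We consider the size of classifiers that reproduce a Bayesian average over decision trees. For trees of depth at most $\delta$ on $m$ binary attributes, there are two established ways to obtain such a classifier.

One is to draw trees from the posterior and let them vote (Chipman et al., 1998). With $1/\varepsilon^2$ independent draws, the error is within $\varepsilon$ of the Bayes optimal error. Reading every leaf as a rule gives at most $2^\delta/\varepsilon^2$ weighted rules.

The other is due to Nijssen (2008), who showed that the full average is itself a weighted vote of rules. There is one rule for every itemset that occurs as a path in a feasible tree, and the weights are computed in two passes over the lattice of these itemsets. The predictions are exact, but the number of rules can be of order $m^\delta$ for fixed $\delta$. In general it is bounded by $O(n2^m)$ for $n$ training examples.

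Both classifiers look wasteful. Sampling makes no attempt to select good trees, and the lattice can be much larger than the training set that determines it. Moreover, only the sign of the vote matters for classification. One may therefore hope that other rules, with other weights, give the same predictions at a much smaller size.

In this paper we show that in the worst case little can be gained. Let
$$\Phi(m,\delta)=\sum_{k\le\delta}\binom mk,\qquad R=\min\{\Phi(m,\delta),\ 2^\delta/\varepsilon^2\}.$$
Elementary arguments show that $R$ rules always suffice. Our main result is that $R^{1-\eta}$ rules can be necessary, for every $\eta>0$ and $0\le\varepsilon\le1/8$, once $m/\delta$ and $R$ are large enough. The rules may have any length and the weights may be any real numbers. For instance, for fixed $\delta$ and $\varepsilon=m^{-a}$ with $a>0$, the worst-case number of rules is
$$m^{\min\{\delta,\,2a\}+o(1)}.$$
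Sampling has the best possible exponent until $\varepsilon$ reaches $m^{-\delta/2}$, and the lattice has it from there on.

For exact predictions we give two further examples. The first has only $\gamma2^\delta$ training examples, where $\gamma$ is the minimum leaf size. For fixed $\delta$, its lattice can be compressed by a factor $(1+o(1))2^\delta$ and no more. The second has polynomially many examples and also covers large depths. It shows that if every rule has to cover a training example, then the factor $n$ in $O(n2^m)$ can be removed but the base 2 cannot be lowered.

All results assume two classes, the uniform Dirichlet prior in the leaves, and either of the two tree priors of Nijssen (2008). The lower bounds use constructed training sets and uniformly distributed test examples.

Compression of tree ensembles has mostly been studied algorithmically. An ensemble can be replaced by one equivalent tree (Vidal & Schiffer, 2020) or by a smaller ensemble (Emine et al., 2025; Akkerman et al., 2026; McTavish et al., 2026). A single equivalent tree may have to be exponentially larger than the ensemble (Komusiewicz et al., 2023), but this does not restrict votes of overlapping rules. Inverse-square lower bounds are known for votes that must preserve a margin using a prescribed set of base classifiers (Mathiasen et al., 2019). In our problem no margin has to be preserved, and the rules need not come from the hypothesis space.

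Technically, the closest work concerns thresholds of conjunctions. Minsky and Papert (1969) showed that parity on $k$ variables needs $2^k$ monomials, and Basu et al. (2008) that it needs $(3/2)^k$ conjunctions. We use both arguments in Section 5. We also borrow random restrictions (Goldmann, 1997), the replacement of a variable by several copies (Krause & Pudlák, 1997), and the multiplication of dual witnesses (O'Donnell & Servedio, 2010). Our contribution has two parts. We prove an average-case bound that matches the sampling rate in both $2^\delta$ and $\varepsilon$. We also show that the hard functions arise as Bayes optimal classifiers of small training sets under standard priors.

Section 2 recalls the Bayesian model. Section 3 defines the problem and gives the upper bounds. The main lower bound is developed in Section 4, and Section 5 treats exact predictions.

## 2. Preliminaries

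Classes are $\pm1$, and so are attribute values unless we say otherwise. Logarithms have base 2. An *item* prescribes the value of one attribute. An itemset $I$ *covers* an example $x$, written $I\subseteq x$, if $x$ satisfies all its items. We ignore contradictory itemsets. We write $f_+(I)$ and $f_-(I)$ for the numbers of positive and negative training examples covered by $I$, and $f(I)$ for their sum.

A node of a decision tree is identified with the itemset of its path. Fix $\gamma\ge1$ and $1\le\delta\le m$; the value $\delta=m$ imposes no depth limit. A tree is *feasible* if it has depth at most $\delta$ and every leaf covers at least $\gamma$ training examples. The set of all nodes of feasible trees is $\mathcal P$. An attribute that is constant in the training data is never tested in a feasible tree, so we can use constant attributes to pad a construction to $m$ attributes.

The prior $P(T)$ on feasible trees is one of the following.

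- The *uniform prior* gives all feasible trees the same probability.
- The *size prior* (Chipman et al., 1998) has constants $0<\alpha<1$ and $\beta\ge0$. A node $I$ that admits a feasible split is split with probability $\alpha(1+|I|)^{-\beta}$, by a test chosen uniformly among the feasible ones.

Each leaf has an independent Dirichlet prior with parameters $(1,1)$. The posterior probability of $T$ is then proportional to $P(T)\Lambda(T)$, where
$$\Lambda(T)=\prod_{I\in leaves(T)}\frac{f_+(I)!\,f_-(I)!}{(f(I)+1)!}.$$
With $M(I)=\max_\theta\theta^{f_+(I)}(1-\theta)^{f_-(I)}$, we have
$$\frac{M(I)}{n+1}\le\frac{f_+(I)!\,f_-(I)!}{(f(I)+1)!}\le M(I)\le4^{-\min\{f_+(I),f_-(I)\}}.\tag{1}$$
The first inequality holds because a binomial probability is at most 1, the second because an average over $\theta$ is at most the maximum, and the third because $\theta(1-\theta)\le1/4$.

If $x$ reaches the leaf $I$ of $T$, the *vote* of $T$ is
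$$v_T(x)=\frac{f_+(I)-f_-(I)}{f(I)+2}.$$
The *margin* $\mu(x)$ is the posterior expectation of $v_T(x)$. It is the difference between the two predictive class probabilities, so its sign is the Bayes optimal prediction. Grouping trees by the leaf that $x$ reaches gives Nijssen's representation
$$\mu(x)=\sum_{I\in\mathcal P}\omega(I)\,[I\subseteq x],\tag{2}$$
where $\omega(I)$ is the vote of $I$ times the posterior probability that $I$ is a leaf.

We use the bounds $\max\{2^\delta,(m/\delta)^\delta\}\le\Phi(m,\delta)\le(em/\delta)^\delta$ and three standard facts.

**(F1)** A sum of $k$ independent uniform signs takes any given value with probability at most $1/\sqrt{k+1}$.

**(F2)** A polynomial $g$ of degree at most $D$ in independent uniform signs satisfies $\mathbb Eg^4\le9^D(\mathbb Eg^2)^2$ (Bonami's lemma; O'Donnell, 2014, Chapter 9). By Hölder's inequality, $\mathbb Eg^2=1$ then implies $\mathbb E|g|\ge3^{-D}$.

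**(F3)** Linear functionals induce at most $2\sum_{i\le s}\binom{L-1}i\le2L^s$ strict sign patterns on $L$ vectors in $\mathbb R^{s+1}$ (Cover, 1965).

## 3. Problem Specification

A *classifier with $s$ rules* consists of itemsets $I_1,\dots,I_s$, real weights $w_1,\dots,w_s$ and a default class. Its prediction $h(x)$ is the sign of the score
$$g(x)=\sum_{i=1}^s w_i\,[I_i\subseteq x],$$
or the default class if the score is zero. Rules with one weight per class take this form after subtracting the two weights. So does any weighted ensemble of trees with $s$ leaves in total. In lower bound proofs we add a small constant to $g$, so that it never vanishes and always has sign $h$. A rule is *supported* if it covers a training example. All rules in $\mathcal P$ are supported.

Under the posterior, $h$ misclassifies $x$ with probability $(1-h(x)\mu(x))/2$. Its excess error over the Bayes optimal classifier, or *regret*, is therefore
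$$\operatorname{reg}_\mu(h)=\mathbb E_x\max\{0,-h(x)\mu(x)\}.$$
Here $x$ is uniform unless we say otherwise. We call $h$ *exact* if it predicts the sign of $\mu(x)$ whenever $\mu(x)\ne0$. The formula for the regret makes sense for any real function $\mu_0$ in place of $\mu$, and
$$\operatorname{reg}_\mu(h)\ge\operatorname{reg}_{\mu_0}(h)-\mathbb E|\mu-\mu_0|.\tag{3}$$

We ask how many rules are needed for regret at most $\varepsilon$. The upper bounds follow from a dimension count and the familiar sampling argument (see, e.g., Schapire et al., 1998).

**Theorem 1.** *For every training set there is an exact classifier with at most $\Phi(m,\delta)$ rules. For every training set, every test distribution and every $0<\varepsilon\le1/2$, there is a classifier with regret at most $\varepsilon$ and at most $\min\{2^\delta,n/\gamma\}/\varepsilon^2$ rules. In both cases the rules can be taken from $\mathcal P$.*

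*Proof.* The indicators in Equation 2 are multilinear polynomials of degree at most $\delta$. A basis of their span, chosen among them, has at most $\Phi(m,\delta)$ elements and expresses $\mu$.

For the second claim, average the votes of $k=\lceil1/(4\varepsilon^2)\rceil\le1/\varepsilon^2$ independent posterior trees. At $x$ the average has mean $\mu(x)$ and variance at most $1/k$. By Cantelli's inequality, the expected regret at $x$ is at most
$$\frac{|\mu(x)|}{1+k\mu(x)^2}\le\frac1{2\sqrt k}\le\varepsilon.$$
Hence some choice of trees has regret at most $\varepsilon$. Each tree has at most $\min\{2^\delta,n/\gamma\}$ leaves. $\square$

## 4. Solution Strategy

We construct training data whose margin is close to an explicit function $\mu_0$. We then show that classifiers with few rules have large regret with respect to $\mu_0$, and apply Equation 3.

We begin with a tool for controlling the posterior. Suppose that the training set consists of $N\ge\gamma$ copies of a list of examples, and that $m'$ attributes are not constant. Let
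$$\operatorname{err}(T)=\frac1N\sum_{I\in leaves(T)}\min\{f_+(I),f_-(I)\}$$
be the number of list entries misclassified by the majority classes of the leaves. A leaf is *pure* if all its examples have the same class.

**Lemma 1.** *Assume that some complete tree of depth $\delta$ has only nonempty pure leaves. Let $\xi$ be a random test example and $\varphi$ a $\pm1$-valued function such that every feasible $T$ satisfies*
$$\mathbb E|v_T(\xi)-\varphi(\xi)|\le\frac{4\operatorname{err}(T)}{2^\delta}+\frac2N.\tag{4}$$
*If $0<\lambda<1$ and*
$$4^{N\lambda}\ge\frac{(n+1)(m'+1)\delta^\beta}{\alpha\lambda},\tag{5}$$
*then $\mathbb E|\mu(\xi)-\varphi(\xi)|\le8\lambda$.*

*Proof.* Let $T^*$ be the complete tree. Under both priors,
$$P(T^*)\ge\big(\alpha\delta^{-\beta}/(m'+1)\big)^{2^\delta}.$$
For the size prior this follows node by node. For the uniform prior it holds because there are at most $(m'+1)^{2^\delta}$ feasible trees.

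Equation 1 gives $\Lambda(T^*)\ge(n+1)^{-2^\delta}$ and $\Lambda(T)\le4^{-N\operatorname{err}(T)}$. By Equation 5, the trees with $\operatorname{err}(T)\ge\lambda2^\delta$ therefore have posterior probability at most $\lambda^{2^\delta}\le\lambda$. They contribute at most $2\lambda$ to $\mathbb E|\mu-\varphi|$, and the other trees contribute at most $4\lambda+2/N$. Finally, Equation 5 implies $1/N\le\lambda$. $\square$

**Selector Data** Choose $1\le d\le\delta$, an odd number $b$, and integers $a_1,\dots,a_d\ge0$ with sum $\delta-d$. The first $\delta-d$ attributes form an *address* $u=(u_1,\dots,u_d)$, with $u_j\in\{\pm1\}^{a_j}$. Let $\chi(u)$ be the product of the address attributes. The other attributes form $d$ *groups*. Group $j$ has one *block* of $b$ attributes for each possible value of $u_j$. An address thus *selects* one block in every group.

The list has one entry for every address $u$ and all $\sigma,\rho\in\{\pm1\}^d$. In this entry, the attributes of the selected block of group $j$ equal $\sigma_j$, and the other attributes of group $j$ equal $\rho_j$. The class is $\chi(u)\prod_j\sigma_j$. We take $N$ copies, so $n=N2^{\delta+d}$. A tree that tests the address and then one attribute of each selected block is complete of depth $\delta$, with nonempty pure leaves.

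For a vector $z$ with one coordinate per block, put
$$\varphi(u,z)=\chi(u)\prod_{j=1}^d z_{j,u_j}.$$
For a test example $x$ with address $u$, let $\bar x$ be its vector of block averages, and put $\mu_0(x)=\varphi(u,\bar x)$. This function has root mean square $b^{-d/2}$, so we must approximate $\mu$ on that scale. Symmetry allows us to do so without a large $N$.

**Lemma 2.** *If the selector data satisfy Equation 5, then $\mathbb E|\mu-\mu_0|\le4\sqrt\lambda\,b^{-d/2}$.*

*Proof.* Let $\xi=(u,z)$ be uniform among the test examples that are constant on every block. We first verify Equation 4.

Call a list entry *diagonal* if $\rho=\sigma$. The $2^\delta$ diagonal entries are indexed by $(u,\sigma)$, and their class is the product of these $\delta$ signs. The diagonal entries in a leaf form a subcube. If there are at least two, half of them belong to each class. If there is one and the leaf is impure, the leaf contributes at least 1 to $\operatorname{err}(T)$. Hence at most $2\operatorname{err}(T)$ diagonal entries lie in impure leaves.

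Suppose that the diagonal entry $(u,\sigma)$ lies in a pure leaf. Changing one address attribute gives an entry of the opposite class, so the leaf tests all address attributes. Changing $\sigma_j$ while keeping $\rho$ also gives the opposite class, so the leaf tests an attribute of each selected block. This accounts for all $\delta$ tests. The leaf therefore covers every $(u,z)$ with $z_{j,u_j}=\sigma_j$ for all $j$, and its vote is within $2/N$ of $\varphi(u,z)$. These sets of test examples partition the range of $\xi$ into $2^\delta$ equal parts. Equation 4 follows, and Lemma 1 gives
$$\mathbb E(\mu(\xi)-\varphi(\xi))^2\le2\,\mathbb E|\mu(\xi)-\varphi(\xi)|\le16\lambda.\tag{6}$$

The attributes of a block coincide in the training data. An itemset in $\mathcal P$ thus has at most one item per block, and $\omega(I)$ is invariant under permutations within blocks. Summing Equation 2 over the orbits of these permutations shows that $\mu(x)=F(u,\bar x)$ for a multilinear polynomial $F$.

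Negating all attributes of group $j$ together with the class preserves the training set. Hence $F$ is odd in each group, as is $\varphi$. Every monomial of $F-\varphi$ therefore involves at least $d$ blocks. By Equation 6, the squared coefficients of $F-\varphi$ sum to at most $16\lambda$.

For uniform $x$, distinct monomials in $(u,\bar x)$ are orthogonal, and a monomial involving $k$ blocks has second moment $b^{-k}$. So $\mathbb E(\mu-\mu_0)^2\le16\lambda b^{-d}$. $\square$

Next we show that the sign of $\mu_0$ is hard to approximate. Fixing most attributes at random removes the long rules. The score that remains has too few monomials to correlate with a product of majorities.

**Lemma 3.** *Let $r$ be a positive odd number with $p=r/b\le1/2$, let $D\ge1$ be an integer, and put*
$$\pi=(\sqrt p/16)^d,\qquad q=\tfrac\pi2\,16^{-d-1}9^{-D}.$$
*If a classifier $h$ has $s$ rules, where*
$$s(2p)^D\le\frac\pi4\qquad\text{and}\qquad s\le\frac\pi{16}\,2^{\delta-d}\,r^d\,4^{-d}\,36^{-D},\tag{7}$$
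*then $\operatorname{reg}_{\mu_0}(h)\ge q^3\,25^{-d}\,b^{-d/2}$.*

*Proof.* It suffices to prove the bound for each fixed value of the padding attributes. We draw $x$ in two stages. In the first stage we choose a uniform set of $r$ *free* attributes in every block, and draw the address and the non-free block attributes uniformly. In the second stage we draw the free attributes. We consider three events of the first stage.

(a) Call a rule *alive* if the non-free block attributes violate none of its items. The first event is that every alive rule mentions at most $D$ free attributes. A rule with $k$ items on block attributes spoils this event with probability at most
$$\sum_{i>D}\binom ki p^i2^{-(k-i)}\le(2p)^D.$$
So the event fails with probability at most $\pi/4$.

(b) For each alive rule with at most $D$ free attributes, take all subsets of these attributes. This gives a family $\mathcal M$ of at most $s2^D$ sets, which does not depend on the address. Let $J$ be the number of sets in $\mathcal M$ that meet all $d$ selected blocks. A given set does so for at most $2^D$ addresses, since one element from each selected block determines the address. Hence $\mathbb EJ\le s4^D2^{-(\delta-d)}$. The second event is
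$$J\le r^d\,4^{-d-1}9^{-D}.$$
By Equation 7 and Markov's inequality, it fails with probability at most $\pi/4$.

(c) Let $t_j$ be the sum of the $b-r$ non-free attributes in the selected block of group $j$. It is even. The third event is that $|t_j|\le\sqrt r/2$ for all $j$. By Chebyshev's inequality, $|t_j|\le2\sqrt b$ with probability at least $3/4$. That range contains at most $3\sqrt b$ even integers, whereas the range $|t_j|\le\sqrt r/2$ contains at least $\sqrt r/4$. The probabilities of even values do not increase away from zero, so $|t_j|\le\sqrt r/2$ has probability at least $\sqrt p/16$. The third event thus has probability at least $\pi$.

With probability at least $\pi/2$ all three events occur. Fix such an outcome. The score $g$ is now a nowhere vanishing polynomial of degree at most $D$ in the free attributes, and its nonconstant monomials belong to $\mathcal M$. Scale it so that $\mathbb Eg^2=1$.

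Let $H_j$ be the majority value of the selected block of group $j$, as a function of its free attributes. By (F1), $|\mathbb EH_j|\le|t_j|/\sqrt r\le1/2$. Define
$$Z=\chi(u)\prod_{j=1}^d(H_j-\mathbb EH_j).$$
Then $Z$ has the sign of $\mu_0$, and $2^{-d}\le|Z|\le2^d$.

The coefficient of a nonconstant monomial of $H_j$ is bounded in absolute value by the probability that flipping a given attribute of that monomial changes $H_j$. By (F1) this probability is at most $1/\sqrt r$. So all coefficients of $Z$ have absolute value at most $r^{-d/2}$, and they vanish on monomials that miss a selected block. Orthonormality of the monomials and the Cauchy–Schwarz inequality give
$$\mathbb E[gZ]\le\sqrt J\,r^{-d/2}\le\tfrac12\,2^{-d}3^{-D}.$$
Let $q'$ be the second-stage probability that $gZ<0$. By (F2) and Cauchy–Schwarz,
$$\mathbb E[gZ]=\mathbb E|gZ|-2\,\mathbb E\big[|gZ|\cdot[gZ<0]\big]\ge2^{-d}3^{-D}-2^{d+1}\sqrt{q'}.$$
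Hence $q'\ge16^{-d-1}9^{-D}$. Over both stages, the event $\mathcal E=\{h\mu_0<0\}$ has probability at least $q$.

It remains to weight these errors by the margin. Put $Y=b^{d/2}|\mu_0|$. It is distributed as a product of $d$ independent copies of $|S|/\sqrt b$, where $S$ is a sum of $b$ uniform signs. As $S$ is odd, (F1) gives
$$\mathbb E(|S|/\sqrt b)^{-1/2}\le1+2b^{-1/4}\sum_{1\le i\le\sqrt b}i^{-1/2}\le5.$$
By Hölder's inequality,
$$q\le\big(\mathbb E[Y\mathbf 1_{\mathcal E}]\big)^{1/3}\big(\mathbb EY^{-1/2}\big)^{2/3},$$
so $\mathbb E[Y\mathbf 1_{\mathcal E}]\ge q^325^{-d}$. The regret equals $b^{-d/2}\,\mathbb E[Y\mathbf 1_{\mathcal E}]$. $\square$

We can now match Theorem 1. For $\varepsilon=0$ we read $2^\delta/\varepsilon^2$ as infinity.

**Theorem 2.** *For every $0<\eta<1$ there is a constant $A=A(\eta,\alpha,\beta)$ such that the following holds under either prior. Let $\gamma,\delta\ge1$, $m\ge A\delta$ and $0\le\varepsilon\le1/8$, and assume that*
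$$R=\min\{\Phi(m,\delta),\ 2^\delta/\varepsilon^2\}\ge A.$$
*Then there is a training set with $m$ attributes and at most $\gamma2^\delta R^\eta$ examples for which every classifier with regret at most $\varepsilon$ on uniform test examples has at least $R^{1-\eta}$ rules.*

*Proof.* Put $\ell=\log R$, and note that $\delta\le\ell$. We first fix a small $\tau>0$ depending on $\eta$, and then take $A$ large. Constants in $O(\tau)$ are absolute.

In both cases below we choose $\lambda\ge1/R$ and set $N=\gamma\lceil\ell/\lambda\rceil^2$. We will have $n\le N4^\delta$ and $\log m'=O(\ell)$. The logarithm of the right-hand side of Equation 5 is then at most $\log N+O(\ell)$, with a constant depending on $\alpha$ and $\beta$. Since $N\lambda\ge\ell\sqrt N$ and $\sqrt N\ge\ell$, Equation 5 holds for large $A$.

*Case 1: $\delta\ge(1-\eta/2)\ell$.* Here a counting argument suffices. Let $s=\lfloor R^{1-\eta}\rfloor$. There are $3^\delta$ itemsets on $\delta$ attributes, so by (F3) classifiers with at most $s$ rules compute at most $2\cdot6^{\delta s}$ functions on $\{\pm1\}^\delta$. By Hoeffding's inequality, a random function agrees with a given one on more than three quarters of the points with probability at most $\exp(-2^\delta/8)$. We have $\delta s\le\ell R^{1-\eta}$ and $2^\delta\ge R^{1-\eta/2}$. For large $A$, some function $\varphi$ therefore differs from each of these classifiers on at least a quarter of the points. Padding attributes do not help a classifier, as we can condition on them.

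Take the truth table of $\varphi$ as the list. Consider a leaf with $i$ entries of one class and $j\le i$ of the other. The sum of $|v_T-\varphi|$ over its entries is
$$i+j-\frac{N(i-j)^2}{N(i+j)+2}\le i+j-\frac{(i-j)^2}{i+j}+\frac2N\le4j+\frac2N.$$
So Equation 4 holds for uniform $\xi$. Take $\lambda=1/80$. By Lemma 1 and Equation 3, every classifier with at most $s$ rules has regret at least $1/4-1/10>\varepsilon$. Also $n=N2^\delta\le\gamma2^\delta R^\eta$ for large $A$.

*Case 2: $\delta<(1-\eta/2)\ell$.* We use selector data. Put
$$d=\min\{\delta,\lceil\tau^2\ell\rceil\},\qquad B=\big(R^{1-\eta/4}/2^\delta\big)^{1/d},\qquad D=\lceil4\tau\ell\rceil.$$
For large $A$ we have $d\le2\tau^2\ell$ and $D\le5\tau\ell$. Hence $B\ge2^{\eta/(8\tau^2)}$, which is at least $3\cdot2^{1/\tau}$ for small $\tau$. Let $b$ be the largest odd number not exceeding $B$, and $r$ the largest odd number not exceeding $2^{-1/\tau}b$. Then
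$$B/3\le b\le B,\qquad 2^{-1/\tau}/3\le p\le2^{-1/\tau}.$$

Choose the $a_j$ as equal as possible, so that $a_j\le\delta/d$. The number of attributes used is
$$m'\le\delta+d\,2^{\delta/d}B=\delta+d\,R^{(1-\eta/4)/d}.$$
If $d<\delta$, then $d\ge\tau^2\ell$ and $m'\le\delta(1+2^{1/\tau^2})$. If $d=\delta$, then $m'\le\delta+\delta(em/\delta)^{1-\eta/4}$. In both situations $m'\le m$ for large $A$. Moreover, $m'\le2\ell R$.

The quantities $p^d$, $\pi$ and $q$ are all at least $R^{-O(\tau)}$, whereas $(2p)^D\le R^{-2}$. The right-hand side of the second condition in Equation 7 is at least
$$2^\delta B^dR^{-O(\tau)}=R^{1-\eta/4-O(\tau)}.$$
For small $\tau$ and large $A$, both conditions therefore hold for all $s\le R^{1-\eta}$. By Lemma 3 there is an absolute constant $c>0$ such that every classifier of this size has $\operatorname{reg}_{\mu_0}(h)\ge R^{-c\tau}b^{-d/2}$.

Take $\lambda=R^{-2c\tau}/64$. For small $\tau$ and large $A$, Lemma 2 and Equation 3 give
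$$\operatorname{reg}_\mu(h)\ge\tfrac12R^{-c\tau}B^{-d/2}=\tfrac12R^{\eta/8-c\tau}\sqrt{2^\delta/R}>\sqrt{2^\delta/R}\ge\varepsilon.$$
Finally, $n=N2^{\delta+d}\le\gamma2^\delta\cdot O(\ell^2)R^{O(\tau)}\le\gamma2^\delta R^\eta$. $\square$

Since $n/\gamma\le2^\delta R^\eta$ in this construction, the bound $n/(\gamma\varepsilon^2)$ of Theorem 1 is also nearly attained whenever $R=2^\delta/\varepsilon^2$. The theorem applies to the total number of leaves of any weighted tree ensemble, however its trees are selected and however deep they are.

## 5. Exact Predictions

Theorem 2 loses a factor $R^\eta$ and requires the depth to be small compared with $m$. For exact classifiers we address these two limitations with two further data sets.

**Duplicated Attributes** Take $\delta$ blocks of $b$ attributes. For every $\sigma\in\{\pm1\}^\delta$, include $\gamma$ examples of class $\prod_j\sigma_j$ in which all attributes of block $j$ equal $\sigma_j$.

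**Theorem 3.** *Let $b\ge5$ be odd and $m\ge b\delta$. For these $\gamma2^\delta$ examples, $|\mathcal P|=(2b+1)^\delta$. Under either prior, the smallest exact classifier has between $b^\delta$ and $(b+1)^\delta$ rules.*

*Proof.* The set $\mathcal P$ consists of the itemsets with at most one item per block, which gives its size. Leaves with fewer than $\delta$ items have vote zero. Permuting a block preserves the training set, and so does negating a block together with the class. All itemsets of size $\delta$ in $\mathcal P$ are therefore leaves with the same positive posterior probability. By Equation 2, $\mu$ is a positive multiple of $\prod_jS_j$, where $S_j$ is the sum of block $j$. Writing $S_j=2\sum_i[x_i=1]-b$ and expanding the product gives $(b+1)^\delta$ rules.

For the lower bound, choose a uniformly random attribute in each block, and give the other $b-1$ attributes uniformly random values with sum zero. Fix any padding attributes. On the resulting subcube, the Bayes optimal class is the product of the $\delta$ chosen attributes. The score of an exact classifier has positive correlation with this product. Hence some rule mentions all chosen attributes and is not violated by the fixed ones.

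Let $c_k=\binom k{\lfloor k/2\rfloor}$. If a rule has $j+1$ items in a block, it meets the requirement in that block with probability at most
$$\frac{j+1}b\cdot\frac{c_{b-1-j}}{c_{b-1}}.$$
We claim that $c_k\ge(j+1)c_{k-j}$ for even $k\ge4$ and $0\le j\le k$. For $k=4$ this follows from $(c_0,\dots,c_4)=(1,1,2,3,6)$. For larger even $k$, the case $j\le1$ follows from $c_k=2c_{k-1}$. For $j\ge2$, induction gives
$$c_k\ge3c_{k-2}\ge3(j-1)c_{k-j}\ge(j+1)c_{k-j}.$$
The blocks are independent, so each rule meets the requirement with probability at most $b^{-\delta}$. Some rule always meets it, so there are at least $b^\delta$ rules. $\square$

For fixed $\delta$ and growing $b$, the optimum is thus $(1+o(1))|\mathcal P|/2^\delta$, although the number of training examples is constant.

**Sparse Data** When $\delta$ is large, $2^\delta$ training examples are themselves exponentially many. Our last construction uses polynomially many at every depth. We make most leaves vote zero. Among the trees that cast a nonzero vote on a test example, the likelihood then favours those whose vote encodes a parity.

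**Theorem 4.** *Let $m$ be sufficiently large in terms of $\alpha$ and $\beta$, let $\gamma\ge1$ and $3\le\delta\le m$, and put*
$$a=\lceil\log(\delta+1)\rceil,\qquad k=m-2a-1,\qquad d=\min\{\delta-a,\ k+1\}.$$
*There is a training set with $O(\gamma m^8)$ examples for which, under either prior, every exact classifier with only supported rules has at least $(\Phi(k,d)-1)/2$ rules.*

*If $\delta=m$, every such classifier has at least $2^m/(16m^2)$ rules, and every exact classifier with arbitrary rules has $\Omega(1.5^m/m^2)$ rules.*

*Proof.* In this proof attributes take the values 0 and 1. Put $K=2^a$, so that $\delta<K\le2m$. Put also
$$G=\gamma m^3,\qquad H=m^4G,\qquad\kappa_t=2(K-t)-1\quad(0\le t<K).$$
Number the $a$-bit strings $0,\dots,K-1$ so that the strings of even weight get the even numbers. The *code* of $t$ is its string followed by the complement of that string. We use $2a$ attributes for the code and call the other attributes $x_0,\dots,x_k$.

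A *pair* consists of two examples with the same attribute values and opposite classes. For each $t$ we include the following examples, all carrying the code of $t$:

- a *core* of $H$ examples of class $(-1)^t$, with $x_0=\dots=x_k=0$;
- $G(k-d+1)(2K-\kappa_t)$ pairs with the same attribute values as the core;
- $G(\kappa_t+t^2)$ pairs in which $x_0$ is the only $x$-attribute equal to 1;
- for each $1\le i\le k$, $G\kappa_t$ pairs in which $x_i$ is the only $x$-attribute equal to 1.

Each code has at most $G(2K(k+1)+K^2)\le8m^2G$ pairs, so $n=O(\gamma m^8)$. Let $Q$ be the total number of pairs.

Consider a test example $x$ with all code attributes 0, with $x_0=1$, and with exactly $j$ zeros among $x_1,\dots,x_k$. Put $t^*=d-\min\{j,d\}$, so that $0\le t^*<K$. We will show that
$$\operatorname{sign}\mu(x)=(-1)^{t^*}.\tag{8}$$

*Likelihoods of leaves.* A leaf with $y$ pairs and no core has vote zero and $M(I)=4^{-y}$. For a leaf with $y$ pairs and one core, write $M(I)=4^{-y}2^{-\psi(y)}$, where
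$$\psi(y)=(H+2y)\log(H+2y)-(H+y)\log(H+y)-y\log y-2y.$$
For $0<y\le8m^2G\le H/8$ we have
$$\psi'(y)=\log\Big(1+\frac{H^2}{4y(H+y)}\Big)\ge1.$$
The usual bound on binary entropy gives $\psi(y)\le y\log(e(H+2y)/y)$. Hence $K\psi(8m^2G)=O(m^3G\log m)\le H$.

*Likelihoods of trees.* Call a feasible tree *separating* if every leaf that contains a core tests all $a$ bit positions, through the bit or its complement. In any other tree, some leaf contains two cores of opposite classes. Equation 1 then gives $\Lambda(T)\le4^{-Q-H}$.

In a separating tree, let $y_t$ be the number of pairs in the leaf of core $t$. This leaf tests at most $d$ of the $x$-attributes. It excludes the most pairs by testing $x_0$ and $d-1$ others, so
$$y_t\ge y_{\min}:=2KG(k-d+1).$$
If the leaf also covers $x$, it cannot test $x_0$, and it tests at most $d-t^*$ of the other $x$-attributes. In that case
$$y_t\ge y_{\min}+G(t^2+t^*\kappa_t)=y^*+G(t-t^*)^2,$$
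where $y^*=y_{\min}+Gt^*(2K-1-t^*)$.

Put $\Psi=(K-1)\psi(y_{\min})+\psi(y^*)\le H$. If a separating tree votes against $(-1)^{t^*}$, it places $x$ with a core $t\ne t^*$. As $\psi'\ge1$, it satisfies
$$\Lambda(T)\le4^{-Q}2^{-\Psi-G}.\tag{9}$$
The same bound holds for non-separating trees, since $2H\ge\Psi+G$.

*A dominating tree.* Let $T^*$ first test all $a$ bit positions, always using the attribute that is 0 in the code of $t^*$. Below each code $t\ne t^*$, it tests $x_0,\dots,x_{d-1}$ along the 0-branch. Below $t^*$, it tests along the 0-branch $d-t^*$ attributes $x_i$ that are zero in $x$. This tree is feasible and separating. It has $y_t=y_{\min}$ for $t\ne t^*$ and $y_{t^*}=y^*$. It places $x$ with core $t^*$, so its vote has sign $(-1)^{t^*}$ and absolute value at least $1/2$.

The data contain $V=K(k+2)\le2m^2$ distinct attribute vectors, so every feasible tree has at most $V$ leaves. There are thus at most $(m+1)^{2V}$ feasible trees. Each node contributes a factor of at least $\min\{1-\alpha,\alpha m^{-\beta-1}\}$ to the size prior. Under either prior, Equation 1 gives
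$$P(T^*)\Lambda(T^*)\,|v_{T^*}(x)|\ge4^{-Q}\,2^{-\Psi-O(m^2\log(\gamma m))}.$$
Since $G=\gamma m^3$, this exceeds the bound in Equation 9 for large $m$. The prior sums to 1, so $T^*$ outweighs all opposing trees together. This proves Equation 8.

*Counting rules.* On the test examples above, write the score $g$ of an exact classifier with $s$ rules as a multilinear polynomial in $z_i=1-x_i$, for $1\le i\le k$. The coefficient of $\prod_{i\in S}z_i$ is
$$\sum_{S'\subseteq S}(-1)^{|S|-|S'|}g(\mathbf 1_{S'}).$$
For $|S|\le d$, Equation 8 shows that all terms have the same sign, so the coefficient is nonzero. This is the argument of Minsky and Papert (1969). A supported rule contains at most one item $x_i=1$, so it contributes at most two monomials. Allowing for the added constant, $2s+1\ge\Phi(k,d)$.

If $\delta=m$, then $d=k+1$ and $\Phi(k,d)=2^k$. Thus $s\ge2^{k-1}\ge2^m/(16m^2)$.

In this case Equation 8 is the parity of all $k$ variables, up to sign, and for arbitrary rules the bound of Basu et al. (2008) applies. We include a short proof. Independently for each $i$, apply to $g$ one of three operations, chosen uniformly: set $z_i=0$, set $z_i=1$, or take the difference of these two values. The result is never zero, since all its terms have the same sign. Each of the factors $1$, $z_i$ and $1-z_i$ is annihilated by exactly one of the operations. A given rule therefore survives with probability at most $(2/3)^k$, and $s+1\ge(3/2)^k=\Omega(1.5^m/m^2)$. $\square$

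Together, the two data sets cover every depth.

**Corollary 1.** *As $m\to\infty$, uniformly in $1\le\delta\le m$ and $\gamma\ge1$, the worst-case size of a smallest exact classifier with only supported rules is $\Phi(m,\delta)^{1-o(1)}$. Training sets with $O(\gamma m^8)$ examples attain this bound.*

*Proof.* The upper bound is Theorem 1. For $\delta\le\log m$, apply Theorem 3 with the largest odd $b\le m/\delta$. This gives $b^\delta\ge(m/(3\delta))^\delta=\Phi(m,\delta)^{1-o(1)}$.

For $\delta>\log m$, apply Theorem 4. We have
$$\Phi(m,\delta)\le2^{2a+1}\Phi(k,\delta)\le2^{2a+1}m^a\,\Phi(k,d).$$
The logarithm of the factor $2^{2a+1}m^a$ is $O\big(\log\delta\cdot(\log\delta+\log(m/\delta))\big)$. This is $o(\log\Phi(m,\delta))$, because $\log\Phi(m,\delta)\ge\delta\max\{1,\log(m/\delta)\}$. $\square$

## 6. Conclusions

When the depth is small compared with the number of attributes, the better of the itemset lattice and posterior sampling gives a rule set of nearly optimal worst-case size, at every tolerance $\varepsilon\le1/8$. For exact classification with supported rules, the lattice with its linear dependencies removed is nearly optimal at every depth.

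Two questions remain open. Without a depth limit and with polynomially many examples, our bounds for arbitrary rules leave a gap between the bases $1.5$ and $2$. Furthermore, our training sets are constructed, and the test examples do not follow their empirical distribution. The results therefore do not determine how much compression is possible on typical data.
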